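# Robustness Auditing for Linear Regression: Tightness by Leaving One Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein and Hopkins gave two algorithms, ACRE and OHARE, which bound from above and below how far an ordinary least squares fit can move when $k$ samples are deleted. Their main theoretical result is that on well-behaved random data the two bounds agree up to a factor of $1+o(1)$. We give one short proof of this result for both algorithms. For OHARE, which allows a categorical feature, a leave-one-out identity replaces the nested recursions of the original proof, and the Cauchy–Schwarz inequality replaces its case analysis of the first order term. The proof also removes two hypotheses: that $n\ge d^{5/4+o(1)}$, and that every category holds fewer than $0.49n$ samples.

## 1 Introduction

Suppose we fit ordinary least squares (OLS) to samples $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathbb R^{d+1}$ and draw a conclusion from one linear function of the coefficients. An auditor will ask:

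> *How much of that conclusion rests on only $k$ of the samples?*

**Problem 1 (Robustness Auditing [BGM20]).** Let $\beta$ be the OLS coefficients, and let $\beta_S$ be the coefficients fitted to the samples in $S\subseteq[n]$. For a direction $e\in\mathbb R^d$, estimate
$$\Delta_k(e)=\max_{|S|=n-k}\langle\beta-\beta_S,e\rangle .$$

**Certificates and Their Tightness.** Rubinstein and Hopkins [RH25] compute bounds $L_k\le\Delta_k(e)\le U_k$ in polynomial time. Their algorithm ACRE is designed for continuous features, and its extension OHARE also handles a one-hot encoded categorical feature. The validity of the bounds is a short calculation. The hard part of their analysis is showing that $U_k/L_k$ is close to $1$ on random data.

### 1.1 Our Contributions

We give a simpler proof of the two tightness theorems of [RH25], in the data models of that paper.

**Definition 1 (Well-Behaved Distribution).** Fix constants $c,C>0$. A centered distribution on $\mathbb R^d$ with nonsingular covariance $\Gamma$ is *well-behaved* if a sample $X_1$ satisfies
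$$\Pr\big[|\langle v,\Gamma^{-1/2}X_1\rangle|>t\big]\le 2\exp(-ct^C)\qquad\text{for all unit vectors } v \text{ and all } t>0 .$$

Let $X_1,\dots,X_n$ be iid from such a distribution, let $g\sim\mathcal N(0,I_n)$ be independent of them, and let $\sigma>0$.

- In the *continuous model*, $Y_i=\langle X_i,\beta_{\rm gt}\rangle+\sigma g_i$.
- In the *categorical model*, $[n]$ is partitioned into fixed buckets $B_1,\dots,B_m$ of sizes $n_1,\dots,n_m$, and $Y_i=\mu_j+\langle X_i,\beta_{\rm gt}\rangle+\sigma g_i$ for $i\in B_j$. The regression includes the bucket indicators, and $\beta,\beta_S\in\mathbb R^d$ denote the coefficients of the continuous features.

Fix any nonzero $e\in\mathbb R^d$. For a sufficiently large power $\nu$ of $\log n$, set
$$k_{\rm threshold}=\frac1\nu\min\Big\{\frac n{\sqrt d},\frac{n^2}{d^2}\Big\}.$$
"With very high probability" means with probability $1-n^{-\omega(1)}$.

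**Theorem 1.1 (Tightness of ACRE).** *In the continuous model, with very high probability, the bounds of ACRE satisfy*
$$\frac{U_k}{L_k}=1+\widetilde O\Big(\frac{d+k\sqrt d}{n}\Big)\qquad\text{for all }1\le k\le k_{\rm threshold}.$$

**Theorem 1.2 (Tightness of OHARE).** *Fix $\varepsilon\in(0,1)$. In the categorical model, suppose that $n_j\ge\max\{n^\varepsilon,\sqrt d\}$ for all $j$. With very high probability, the bounds of OHARE satisfy*
$$\frac{U_k}{L_k}=1+O\Big(\frac1{\sqrt{\log n}}\Big)\qquad\text{for all }1\le k\le\min\{k_{\rm threshold},\,n^{1-\varepsilon}\}.$$

Theorem 1.1 is [RH25, Theorems 1.2 and 7.1]. Theorem 1.2 implies both the informal and the formal OHARE theorem [RH25, Theorems 1.3 and 8.1]. The formal version there also assumes $d\le n^{4/5}/\mathrm{polylog}(n)$ and $n_j<0.49n$, and states its error with an extra $\mathrm{polyloglog}(n)$ factor.

Apart from elementary facts, our only outside tool is the matrix Bernstein inequality, which [RH25] also uses.

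### 1.2 Prior Work and Future Directions

**Prior Work.** Broderick, Giordano and Meager [BGM20] approximate $\Delta_k(e)$ by a sum of influence scores. Moitra and Rohatgi [MR23] give provable algorithms in low dimension. More recently, Azar, Feldman and Nadler [AFN25] bound the true removal effect on random data, and Konrad and Kuschnig [KK26] maximize it when the adjustment for controls is held fixed. The only proof of the tightness of OHARE that we know of is the one in [RH25].

We keep the outline of that proof, which is to isolate deterministic conditions and then verify them for random data. From it we also take the treatment of the higher order terms, the truncated Bernstein inequality and its use for the covariance, and the use of Gaussian tails to find large influence scores.

The two steps that we replace rely on classical ideas. The first is leave-one-out analysis, which is standard in regression [EBB+13] and which [RH25] applies to the uncentered covariance. We apply it to the bucket-centered covariance, using the rank-one update for centered sums of squares [Wel62]. We finish by absorbing an error term into the quantity being bounded, a device that [RH25] uses for bucket means. The second is the bound on the mean of a subset in terms of the sample variance [Sam68, MR69], which we use for the first order term.

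**Future Directions.** Our identity (8) does not depend on the projection coming from a partition. Can it be used to analyze certificates for regressions with several categorical features?

### 1.3 Organization of this Paper

Section 2 fixes notation, Section 3 recalls the algorithms, and Section 4 proves both theorems. Appendix A rederives the validity of the bounds, which the tightness proof does not need.

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $X_i^\top$. In the categorical model, let $P$ be the orthogonal projection on $\mathbb R^n$ that subtracts from each coordinate the mean over its bucket. In the continuous model, let $P=I$. Define
$$\Sigma=X^\top PX,\qquad H=PX\Sigma^{-1}X^\top P,\qquad R=(P-H)Y,\qquad Z=PX\Sigma^{-1}e .$$
Then $\beta=\Sigma^{-1}X^\top PY$, the matrix $H$ is the orthogonal projection onto the column span of $PX$, and $R$ is the vector of residuals. In the categorical model, $R$ and $Z$ sum to zero on every bucket.

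The *influence score* of sample $i$ is $R_iZ_i$, and $A_k$ denotes the sum of the $k$ largest scores. For $y\in\mathbb R^n$ we write $y(T)=\sum_{i\in T}y_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

The notation $\widetilde O$ hides powers of $\log n$, and $n$ is always large. Hidden constants and exponents depend only on $c,C,\varepsilon$. Our failure probabilities are uniform over indices and fixed vectors, so we intersect polynomially many events of very high probability without comment.

## 3 ACRE and OHARE

Everything in this section is from [RH25], specialized to unweighted samples as in its tightness theorems.

### 3.1 Refined Triangle Inequality

If $G$ is the Gram matrix of a family of vectors, then the norm of a sum of $k$ of them is at most $\mathrm{RTI}_k(G)$, where
$$\mathrm{RTI}_k(G)^2:=\max_{|T|=k}\sum_{i\in T}\ \max_{|T'|=k}\sum_{l\in T'}G_{il}\ \le\ k\max_iG_{ii}+k^2\max_{i\ne l}|G_{il}| .\tag{1}$$
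Both algorithms compute three *direct terms*:
$$D^X_k=\mathrm{RTI}_k\big((H_{il}^2)_{il}\big),\qquad D^R_k=\mathrm{RTI}_k\big((R_iH_{il}R_l)_{il}\big),\qquad D^Z_k=\mathrm{RTI}_k\big((Z_iH_{il}Z_l)_{il}\big).$$

### 3.2 The Algorithms

The output has the form
$$U_k=A_k^++b_k,\qquad L_k=A_k^--b_k,\qquad b_k=\frac{(D_k^R+J_k^R)(D_k^Z+J_k^Z)}{1-D_k^X-J_k^X},\tag{2}$$
with $b_k=\infty$ if the denominator is not positive. ACRE takes $A_k^\pm=A_k$ and sets the *indirect terms* $J^X_k,J^R_k,J^Z_k$ to zero.

OHARE accounts for the movement of the bucket means. For each $j$ and $0\le t\le n_j$, it computes:

- $a_j(t)$, the sum of the $t$ largest influence scores in $B_j$;
- $c_j^+(t)$ and $c_j^-(t)$, the maximum and minimum of $R(T)Z(T')$ over $T,T'\subseteq B_j$ of size $t$;
- $M_j(t)=\min_{s\in\{t,\,n_j-t\}}\mathrm{RTI}_s(H_{B_j\times B_j})$;
- $\rho_j(t)$ and $\zeta_j(t)$, the sums of the $\min\{t,n_j-t\}$ largest values of $|R_i|$ and of $|Z_i|$ in $B_j$.

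Let $\mathrm{DP}_k[f_j(t)]$ be the maximum of $\sum_jf_j(k_j)$ over integers $0\le k_j\le n_j$ with $\sum_jk_j=k$. Reading each fraction as $0$ when $t=n_j$, OHARE sets
$$A_k^\pm=\mathrm{DP}_k\Big[a_j(t)+\frac{c_j^\pm(t)}{n_j-t}\Big],\qquad J_k^X=\mathrm{DP}_k\Big[\frac{M_j(t)^2}{n_j-t}\Big],$$
$$J_k^R=\mathrm{DP}_k\Big[\frac{M_j(t)\rho_j(t)}{n_j-t}\Big],\qquad J_k^Z=\mathrm{DP}_k\Big[\frac{M_j(t)\zeta_j(t)}{n_j-t}\Big].$$

**Two Details.** The pseudocode in [RH25] computes $b_k$ separately for each possible number of buckets touched and takes the maximum. Its squared direct terms still sum $k$ distinct entries from each of $k$ rows, so they obey the inequality in (1). Its indirect terms maximize over fewer allocations. Our estimate of $b_k$ therefore applies to that version unchanged.

Also, the printed formula for $c_j^-$ has an outer maximum where validity calls for a minimum. Our tightness proof uses only that $c_j^\pm(t)$ has the form $R(T)Z(T')$, so it covers either reading.

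## 4 Tightness of ACRE and OHARE

### 4.1 Symmetries and the Choice of $\nu$

Multiplying $e$ and every $X_i$ by $\Gamma^{-1/2}$ leaves $H,R,Z$ unchanged. Scaling $R$ or $Z$ by a positive number leaves $U_k/L_k$ unchanged. We may therefore assume
$$\Gamma=I,\qquad\sigma=1,\qquad e=nu\ \text{ for a unit vector }u .$$

Put $\delta=\nu^{-1/4}$. The theorems are vacuous unless $k_{\rm threshold}\ge1$, so we may assume $d/n\le\delta^2$. In the categorical model, $1/n_j$ and $m/n$ are at most $n^{-\varepsilon}\le\delta^2$.

No hidden exponent below depends on $\nu$. We choose $\nu$ last, large enough that each of the finitely many expressions $\widetilde O(\delta)$ in the proof is $o(1)$.

### 4.2 Main Challenges and Proof Structure

The following is a variant of the ACRE-friendly condition of [RH25].

**Definition 2 (Friendly).** The regression is *friendly* if:

1. $H_{ii}=\widetilde O(d/n)$ for all $i$, and $|H_{il}|=\widetilde O(\sqrt d/n)$ for all $i\ne l$.
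2. $\|R\|_\infty$ and $\|Z\|_\infty$ are $\widetilde O(1)$.
3. $\Omega(n)$ of the influence scores are at least $1/4$.

In the categorical model we also require:

4. $\sum_{i\in B_j}R_i^2\le2n_j$ and $\sum_{i\in B_j}Z_i^2\le2n_j$ for all $j$.
5. At least $n^{1-\varepsilon}$ of the influence scores are at least $\frac14\sqrt{\varepsilon\log n}$.

The theorems follow from two claims.

**Claim 4.1 (Friendly regressions have tight bounds).** *A friendly regression satisfies the conclusion of Theorem 1.1 or Theorem 1.2, according to the model.*

**Claim 4.2 (Well-behaved data is friendly).** *Under the hypotheses of either theorem, the regression is friendly with very high probability.*

The main obstacle is that centering makes the samples within a bucket dependent. In [RH25, Sections 8.2 and 8.3], each bucket mean is separated from the uncentered covariance by two nested dyadic decompositions, and the resulting errors are then summed over buckets.

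We instead delete one sample and recenter its bucket. This changes $\Sigma$ by rank one and removes all dependence on that sample. The error is a small multiple of the quantity being estimated, so it can be absorbed.

### 4.3 Proof of Claim 4.1

Fix $1\le k\le k_{\rm threshold}$, and let $\eta=(d+k\sqrt d)/n\le2\delta^2$.

**The Higher Order Terms.** Inequality (1) and conditions 1 and 2 give
$$(D_k^X)^2=\widetilde O\Big(\frac{kd^2+k^2d}{n^2}\Big)=\widetilde O(\delta^4),\qquad D_k^R,\ D_k^Z=\widetilde O\big(\sqrt{k\eta}\big).$$
For the indirect terms, let $s=\min\{t,n_j-t\}$, so that $sn_j\le2t(n_j-t)$. Since $s$ and $\sqrt d$ are both at most $n_j$,
$$M_j(t)^2=\widetilde O\Big(\frac{sd+s^2\sqrt d}{n}\Big)=\widetilde O\Big(\frac{\sqrt d}{n}\,t(n_j-t)\Big),$$
$$\rho_j(t)^2,\ \zeta_j(t)^2=\widetilde O(s^2)=\widetilde O\big(t(n_j-t)\big).$$
After division by $n_j-t$, each summand in an indirect term has a bound that is linear in $t$. Hence
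$$J_k^X=\widetilde O\big(k\sqrt d/n\big)=\widetilde O(\eta),\qquad J_k^R,\ J_k^Z=\widetilde O\big(kd^{1/4}/\sqrt n\big)=\widetilde O\big(\sqrt{k\eta}\big).$$
In both models the denominator in (2) is $1-o(1)$, and so
$$b_k=\widetilde O(k\eta)=o(k).\tag{3}$$

**The First Order Term.** Let $T\subseteq B_j$ have size $t$. Because $R$ sums to zero on $B_j$,
$$R(T)=\Big\langle R,\ \mathbf 1_T-\frac t{n_j}\mathbf 1_{B_j}\Big\rangle .$$
The second vector is supported on $B_j$ and has squared norm $t(n_j-t)/n_j$. Cauchy–Schwarz and condition 4 give $R(T)^2\le2t(n_j-t)$, and the same holds for $Z$. Thus $|c_j^\pm(t)|\le2t(n_j-t)$ for every $t$. Since $\mathrm{DP}_k[a_j(t)]=A_k$, we obtain
$$|A_k^\pm-A_k|\le2k.\tag{4}$$

**Wrapping Up.** For ACRE, $k\le n/\nu=o(n)$, so condition 3 gives $A_k\ge k/4$. By (3),
$$\frac{U_k}{L_k}=\frac{A_k+b_k}{A_k-b_k}=1+\widetilde O(\eta).$$
For OHARE with $k\le n^{1-\varepsilon}$, condition 5 gives $A_k\ge\frac k4\sqrt{\varepsilon\log n}$. By (3) and (4), both $U_k$ and $L_k$ lie within $3k$ of $A_k$. Their ratio is therefore $1+O(1/\sqrt{\log n})$. $\qquad\blacksquare$

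### 4.4 Proof of Claim 4.2

Estimates on random quantities in this subsection hold with very high probability. Taking $t=(\log n)^{2/C}$ in Definition 1 shows that
$$|\langle X_i,v\rangle|=\widetilde O(\|v\|)\qquad\text{whenever $v$ is independent of }X_i.\tag{5}$$
In particular, $x:=Xu$ satisfies $\|x\|_\infty=\widetilde O(1)$. We also have $\|g\|_\infty=\widetilde O(1)$.

We will prove condition 1, and show that $Z$ and $R$ are entrywise close to $x$ and $g$. The other conditions then reduce to facts about iid scalars.

#### 4.4.1 Matrix Bernstein Inequality

For independent, centered, symmetric $p\times p$ random matrices with $\|F_i\|\le\kappa$, the matrix Bernstein inequality [Tro15, Theorem 6.1.1] states that
$$\Pr\Big[\Big\|\sum_iF_i\Big\|\ge t\Big]\le2p\exp\Big(\frac{-t^2/2}{\|\sum_i\mathbb EF_i^2\|+\kappa t/3}\Big).$$

**Lemma 4.3 (Truncated Bernstein).** *Let $F_i$ be at most $n$ independent symmetric random matrices of order $p\le n$, with $\mathbb E\|F_i\|^2\le n^{O(1)}$. Suppose that $\|F_i\|\le\kappa$ with very high probability, where $\kappa\ge1$. Then with very high probability*
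$$\Big\|\sum_i(F_i-\mathbb EF_i)\Big\|=\widetilde O\Big(\kappa+\Big\|\sum_i\mathbb EF_i^2\Big\|^{1/2}\Big).$$

*Proof.* Let $F_i'=F_i\mathbf 1\{\|F_i\|\le\kappa\}$. With very high probability $F_i'=F_i$ for all $i$. By Cauchy–Schwarz, $\|\mathbb EF_i-\mathbb EF_i'\|=n^{-\omega(1)}$. The matrices $F_i'-\mathbb EF_i'$ have norm at most $2\kappa$, and $\mathbb E(F_i'-\mathbb EF_i')^2\preceq\mathbb EF_i^2$. Apply matrix Bernstein to them with $t=(\kappa+\|\sum_i\mathbb EF_i^2\|^{1/2})\log^2n$. $\qquad\blacksquare$

#### 4.4.2 Reaveraging and Renormalization

Let $W_j=n_j^{-1/2}\sum_{i\in B_j}X_i$. In the continuous model, take $m=0$, so there are no such vectors. In both models,
$$\Sigma=\sum_{i=1}^nX_iX_i^\top-\sum_{j=1}^mW_jW_j^\top .$$
Let $W$ be any one of the $X_i$ or $W_j$, and let $v$ be a fixed unit vector. Then
$$\mathbb EWW^\top=I,\qquad\mathbb E\langle W,v\rangle^4=O(1),\qquad|\langle W,v\rangle|=\widetilde O(1).$$
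For $X_i$, these follow from Definition 1. For $W_j$, the fourth moment is at most $3+\mathbb E\langle X_1,v\rangle^4$, and the last estimate is Lemma 4.3 for the scalars $\langle X_i,v\rangle$, $i\in B_j$.

Summing over coordinates gives $\|W\|^2=\widetilde O(d)$. With Cauchy–Schwarz, it also gives $\mathbb E\|W\|^4=O(d^2)$ and
$$v^\top\mathbb E\big[(WW^\top)^2\big]v=\mathbb E\big[\|W\|^2\langle W,v\rangle^2\big]=O(d).$$
By Lemma 4.3, the two sums defining $\Sigma$ are within $\widetilde O(\sqrt{nd})$ of $nI$ and $mI$ respectively. Also, the entries of $x-Px$ on $B_j$ equal $\langle W_j,u\rangle/\sqrt{n_j}$. Hence
$$\|\Sigma-nI\|\le m+\widetilde O(\sqrt{nd})=\widetilde O(\delta n),\qquad\|Px-x\|_\infty=\widetilde O(\delta).\tag{6}$$

#### 4.4.3 Leaving One Sample Out

Let $p_i$ be the $i$th column of $P$, and let $\widetilde X_i=X^\top p_i$ be the $i$th centered sample. We have $P_{ii}\ge1/2$ and $\|\widetilde X_i\|\le2\max_l\|X_l\|=\widetilde O(\sqrt d)$. Define
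$$\Sigma_i=\Sigma-\frac{\widetilde X_i\widetilde X_i^\top}{P_{ii}}=X^\top\Big(P-\frac{p_ip_i^\top}{P_{ii}}\Big)X .$$
The $i$th row and column of the matrix in parentheses are zero. Therefore **$\Sigma_i$ is a function of the samples other than $X_i$.**

Since $\|\Sigma-\Sigma_i\|=\widetilde O(d)$, estimate (6) shows that $\Sigma$ and $\Sigma_i$ are invertible, with
$$\|n\Sigma_i^{-1}-I\|=\widetilde O(\delta).\tag{7}$$
When $\Sigma_i$ is singular we read $\Sigma_i^{-1}$ as $0$. We can then apply (5) to vectors involving $\Sigma_i^{-1}$ without conditioning on any event.

Multiply the identity $\Sigma^{-1}=\Sigma_i^{-1}-\Sigma_i^{-1}(\Sigma-\Sigma_i)\Sigma^{-1}$ on the left by $X_i^\top$:
$$X_i^\top\Sigma^{-1}=X_i^\top\Sigma_i^{-1}-\lambda_i\,\widetilde X_i^\top\Sigma^{-1},\qquad\text{where }\lambda_i=\frac{X_i^\top\Sigma_i^{-1}\widetilde X_i}{P_{ii}} .$$
Let $Q$ have rows $X_i^\top\Sigma_i^{-1}$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Stacking these $n$ equations gives
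$$X\Sigma^{-1}=Q-\Lambda PX\Sigma^{-1},\qquad\|\Lambda\|=\widetilde O(d/n)=\widetilde O(\delta^2).\tag{8}$$

#### 4.4.4 Bounded Inner Products

On $n\times n$ matrices, consider the norm
$$\|G\|_*=\max\Big\{\max_{i\ne l}|G_{il}|,\ \max_i\frac{|G_{ii}|}{\sqrt d}\Big\}.$$
Condition 1 says that $\|H\|_*=\widetilde O(\sqrt d/n)$.

The average of a column of $G$ over a bucket involves at most one diagonal entry. Its absolute value is therefore at most $(1+\sqrt d/n_j)\|G\|_*\le2\|G\|_*$. So in both models $\|PG\|_*\le3\|G\|_*$, and by transposition $\|GP\|_*\le3\|G\|_*$.

The entries of $QX^\top$ are $\langle X_i,\Sigma_i^{-1}X_l\rangle$, and $\|\Sigma_i^{-1}X_l\|=\widetilde O(\sqrt d/n)$ by (7). Off the diagonal, the two vectors are independent, so the entry is $\widetilde O(\sqrt d/n)$ by (5). On the diagonal, it is $\widetilde O(d/n)$ by Cauchy–Schwarz. Thus $\|QX^\top\|_*=\widetilde O(\sqrt d/n)$.

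Now let $K=X\Sigma^{-1}X^\top$. By (8), $K=QX^\top-\Lambda PK$. As $\Lambda$ is diagonal,
$$\|K\|_*\le\widetilde O(\sqrt d/n)+3\|\Lambda\|\,\|K\|_* .$$
Since $3\|\Lambda\|\le1/2$, we get $\|K\|_*=\widetilde O(\sqrt d/n)$. Finally $\|H\|_*=\|PKP\|_*\le9\|K\|_*$, which proves condition 1.

#### 4.4.5 Projection on the $e$ Axis

By (5) and (7),
$$|(Qe)_i-x_i|=|\langle X_i,(n\Sigma_i^{-1}-I)u\rangle|=\widetilde O(\delta).$$
Since $\|Py\|_\infty\le2\|y\|_\infty$ for every $y$, estimate (6) gives $\|PQe-x\|_\infty=\widetilde O(\delta)$. By (8), $Z=PQe-P\Lambda Z$, so
$$\|Z-x\|_\infty\le\widetilde O(\delta)+2\|\Lambda\|\big(\|x\|_\infty+\|Z-x\|_\infty\big).$$
Absorbing the last term as before yields
$$\|Z-x\|_\infty=\widetilde O(\delta).\tag{9}$$

#### 4.4.6 Bounded Residuals

The matrix $P-H$ annihilates every regressor, so $R=(P-H)g$ and $g-R=(I-P+H)g$. Here $I-P+H$ is an orthogonal projection determined by $X$. Given $X$, the variable $g_i-R_i$ is therefore a centered Gaussian with variance $(1-P_{ii})+H_{ii}$. This variance is $\widetilde O(\delta^2)$, so
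$$\|R-g\|_\infty=\widetilde O(\delta).\tag{10}$$

Estimates (9) and (10) prove condition 2. They also give, uniformly in $i$,
$$Z_i^2=x_i^2+o(1),\qquad R_i^2=g_i^2+o(1),\qquad R_iZ_i=g_ix_i+o(1).\tag{11}$$
By the scalar case of Lemma 4.3, both $\sum_{i\in B_j}x_i^2$ and $\sum_{i\in B_j}g_i^2$ are within $\widetilde O(\sqrt{n_j})=o(n_j)$ of $n_j$. With (11), this proves condition 4.

#### 4.4.7 Large Influence Scores

Since $\mathbb Ex_i^2=1$ and $\mathbb Ex_i^4=O(1)$, the Paley–Zygmund inequality gives $\Pr[|x_i|\ge1/2]\ge9/(16\,\mathbb Ex_i^4)=\Omega(1)$. The noise $g_i$ is symmetric and independent of $x_i$, so for $\tau\ge1$,
$$\Pr[g_ix_i\ge\tau/2]\ge\Omega(1)\cdot\Pr[g_i\ge\tau].$$
The right side is $\Omega(1)$ for $\tau=1$, and is $n^{-\varepsilon/2-o(1)}$ for $\tau=\sqrt{\varepsilon\log n}$.

These events are independent over $i$. For both values of $\tau$, the Chernoff bound shows that the number that occur is at least half its mean. By (11), each such sample has influence score at least $\tau/4$. This proves conditions 3 and 5, and completes the proofs of Claim 4.2 and of both theorems. $\qquad\blacksquare$

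## References

[AFN25] E. Azar, M. J. Feldman and B. Nadler. Robustness of OLS to sample removals: Theoretical analysis and implications. arXiv:2512.23069, 2025.

[BGM20] T. Broderick, R. Giordano and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.

[EBB+13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 2013.

[KK26] L. D. Konrad and N. Kuschnig. Finding most influential sets. *ICML*, 2026. arXiv:2606.05919.

[MR69] C. L. Mallows and D. Richter. Inequalities of Chebyshev type involving conditional expectations. *Annals of Mathematical Statistics* 40, 1969.

[MR23] A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.

[RH25] I. Rubinstein and S. B. Hopkins. Robustness auditing for linear regression: To singularity and beyond. *ICLR*, 2025. Our numbering follows arXiv:2410.07916.

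[Sam68] P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association* 63, 1968.

[Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 2015.

[Wel62] B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics* 4, 1962.

## Appendix A: Correctness of the Bounds

For completeness, we give the argument of [RH25] that $L_k\le\Delta_k(e)\le U_k$, in our notation. It applies to any dataset with $\Sigma$ invertible, and we may assume $b_k<\infty$. For ACRE, omit all bucket terms.

Fix a set $T$ of size $k$, and let $S=[n]\setminus T$, $T_j=T\cap B_j$ and $k_j=|T_j|$. Let $P_S$ be the projection that zeroes the coordinates in $T$ and centers the rest within each $B_j\setminus T$. Put $\Pi=P-P_S$.

Vectors in the range of $P$ sum to zero on each bucket. For any two such vectors $y,z$, it follows that
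$$y^\top\Pi z=\sum_{i\in T}y_iz_i+\sum_{j:\,k_j<n_j}\frac{y(T_j)z(T_j)}{n_j-k_j}.\tag{12}$$

Let $V=PX\Sigma^{-1/2}$ and $E=V^\top\Pi V$. The rows $V_i$ have Gram matrix $H$ and sum to zero on each bucket. Hence
$$\Big\|\sum_{i\in T}V_iV_i^\top\Big\|_F^2=\sum_{i,l\in T}H_{il}^2,\qquad\Big\|\sum_{i\in T_j}V_i\Big\|\le M_j(k_j).$$
Likewise $|R(T_j)|\le\rho_j(k_j)$ and $|Z(T_j)|\le\zeta_j(k_j)$. Applying (12) column by column gives
$$\|E\|\le D_k^X+J_k^X<1,\qquad\|V^\top\Pi R\|\le D_k^R+J_k^R,\qquad\|V^\top\Pi Z\|\le D_k^Z+J_k^Z .$$

The normal equations give $\beta_S-\beta=(X^\top P_SX)^{-1}X^\top P_SR$. Using $V^\top V=I$, $V^\top R=0$ and $Z=V\Sigma^{-1/2}e$, we find
$$\langle\beta-\beta_S,e\rangle=e^\top\Sigma^{-1/2}(I-E)^{-1}V^\top\Pi R=Z^\top\Pi R+(V^\top\Pi Z)^\top(I-E)^{-1}V^\top\Pi R .$$
The last term has absolute value at most $b_k$.

By (12), $Z^\top\Pi R\le A_k^+$ for every $T$. For the lower bound, take an allocation $(k_j)$ attaining $A_k^-$, and let $T_j$ consist of the $k_j$ samples in $B_j$ with the largest scores. Then $Z^\top\Pi R\ge A_k^-$. Therefore $L_k\le\Delta_k(e)\le U_k$. $\qquad\blacksquare$
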